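# Data-dependent sample sizes in empirical Bayes multiple testing for binary outcomes: a sharp threshold for FDR control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ning (2023) obtained uniform false discovery rate (FDR) bounds for three empirical Bayes procedures in the sparse binomial model, and noted that the number of trials may differ between coordinates. We determine how much it may differ when it is allowed to depend on the outcomes. Suppose that each of $n$ coordinates receives between $m$ and $N$ trials, where $(\log n)^2\ll m=n^{o(1)}$, and that there are at most $n^v$ signals, where $1/4\le v<1$. The worst-case FDR of the $\ell$-value procedure then jumps from 0 to 1 at
$$\frac Nm-1\sim\frac{2\log(m\log n)}{\log n}.$$
Below this threshold, the sample sizes may depend on the data arbitrarily. Above it, control is destroyed by stopping each coordinate when its Bayes factor reaches a suitable cutoff. We also find the sharp threshold for every $v\in(0,1)$ and $(\log n)^2\ll m=n^{2h+o(1)}$ with $0\le h<v$, and give corresponding results for the adjusted $\ell$-value and $q$-value procedures.

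**Keywords:** binomial distribution, empirical Bayes, false discovery rate, optional stopping, spike-and-slab posterior.

## 1 Introduction

In many large studies with binary outcomes, the amount of data gathered on an object depends on its first outcomes. The Space Warps project, for instance, updates a posterior probability for each image as volunteers classify it, and retires images on that basis (Marshall et al., 2016). We ask whether empirical Bayes multiple testing keeps its frequentist guarantees on such data.

The potential outcomes are independent variables
$$Z_{ij}\sim\mathrm{Ber}(\theta_j),\qquad i\ge1,\quad j=1,\dots,n,$$
of which we observe $Z_{1j},\dots,Z_{m_jj}$. We test the $n$ hypotheses $\theta_j=1/2$. The vector $\theta$ lies in $l_0[n^v]$, the set of vectors with at most $n^v$ signals, that is, coordinates different from $1/2$. A *design* is any random vector $(m_1,\dots,m_n)$ with entries in $\{m,\dots,N\}$. It may depend on all the $Z_{ij}$.

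Building on Johnstone and Silverman (2004) and Castillo and Roquain (2020), Ning (2023) studied the case $m_j=m\gg(\log n)^2$. That paper bounds the FDR of the $\ell$-value procedure, uniformly over $l_0[n^v]$, by $(m\log n)^{-1/2}$ times logarithmic factors. It concludes that the procedure is too conservative and proposes two others. Its Section 6.2 states that the results extend to unequal $m_j$. The sample sizes there are independent of the outcomes, and our results do not contradict that statement.

There are good reasons to hope for an extension to stopping times. The likelihood, and hence every $\ell$-value, does not depend on the stopping rule. Posterior odds remain calibrated under optional stopping when the parameters are drawn from the prior (Deng, Lu and Chen, 2016). Adusumilli, Gu and Tao (2026) develop empirical Bayes estimation for adaptively sampled experiments. On the other hand, de Heide and Grünwald (2021) show that the calibration of a single Bayes factor can fail under optional stopping at fixed parameter values. Procedures designed for adaptive sampling are given by Jamieson and Jain (2018) and Xu, Wang and Ramdas (2021). We know of no earlier work that determines when uniform FDR control by a fitted spike-and-slab posterior survives optional stopping.

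### 1.1 The spike-and-slab posterior

Give each $\theta_j$ the prior $(1-w)\delta_{1/2}+w\,\mathrm{Unif}[0,1]$, and let $X_{j,k}=\sum_{i\le k}Z_{ij}$. The Bayes factor after $k$ trials is
$$M_{j,k}=\frac{2^k}{(k+1)\binom{k}{X_{j,k}}}.$$
Write $M_j=M_{j,m_j}$. The $\ell$-value of coordinate $j$ is $(1-w)/(1-w+wM_j)$.

Our main example of a design is the *retirement rule with cutoff $A$*,
$$m_j=\min\{k\ge m:M_{j,k}\ge A\}\wedge N.\tag{1}$$
This is a one-boundary sequential Bayes factor design with a minimal and a maximal sample size (see Schönbrodt and Wagenmakers, 2018).

### 1.2 The empirical Bayes procedures

The weight is estimated by marginal maximum likelihood:
$$\hat w=\operatorname*{arg\,max}_{w\in[1/n,1]}\sum_{j=1}^n\log(1-w+wM_j).$$
At level $t\in(0,1)$, each of Ning's procedures $\mathsf T^\ell,\mathsf T^{\mathrm{adj}},\mathsf T^q$ rejects the $j$th hypothesis when
$$W_{j,m_j}\ge\frac{(1-\hat w)(1-t)}{\hat w\,t}.\tag{2}$$
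With $X'=X_{j,k}\vee(k-X_{j,k})$, the three statistics are
$$W^\ell_{j,k}=M_{j,k},\qquad W^{\mathrm{adj}}_{j,k}=\sqrt{\frac2{\pi k}}\,(k+1)M_{j,k},\qquad W^q_{j,k}=\frac{(k-X'+1)/(k+1)}{2^{-k}\sum_{i\ge X'}\binom ki}.$$

### 1.3 Our contribution

Throughout, $m\gg(\log n)^2$.

- For $m=n^{o(1)}$ and any fixed ratio $N/m>1$, we exhibit a class of large signals on which the $\ell$-value procedure has vanishing risk when all $m_j=N$. Under rule (1), for a range of cutoffs, its FDR and its false negative rate both tend to one (Theorem 1).
- For $m=n^{2h+o(1)}$ with $0\le h<v$, we find the critical value of $\log(N/m)$ for uniform FDR control, with its exact constant (Theorem 2). For $m\gg n^{2v}\log n$, control holds for every $N$ (Proposition 2).
- In the range of Theorem 2, the worst-case FDR of the $q$-value procedure tends to one once $\log(N/m)\gg1/\log n$. The adjusted procedure has the same sharp threshold as the $\ell$-value procedure when $\log m\ll\sqrt{\log n}$ (Theorem 3).

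The failure of the $\ell$-value procedure is not the familiar inflation of the type I error by repeated testing, since stopped null Bayes factors still have mean one. It comes from stopping the *signals*, which can then raise $\hat w$ without being rejected.

### 1.4 Outline of this paper

Section 2 gives the example. Section 3 states the sharp threshold, Section 4 treats the other two procedures, and Section 5 concludes. All proofs are in the supplement.

### 1.5 Notation

The FDR is the expected proportion of nulls among the rejections, with $0/0=0$. The FNR is the expected proportion of signals that are not rejected. We write $\mathrm{FDR}^*(\mathsf T)$ for the supremum of the FDR over all designs and all $\theta\in l_0[n^v]$. Put
$$L=\log n,\qquad H=\tfrac12\log(mL),\qquad \Lambda=N/m,\qquad x=L\log\Lambda.$$
We call $x$ the *width* of the design. Limits are as $n\to\infty$, and $t$ is fixed unless stated otherwise. Except in Proposition 2, we assume that
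$$v\in(0,1),\qquad m\gg L^2,\qquad H/L\to h\in[0,v),\qquad \Lambda\text{ is bounded}.\tag{A}$$
Thus $m=n^{2h+o(1)}$. The standard normal tail is denoted by $\bar\Phi$.

## 2 FDR and FNR for large signals under the retirement rule

With $N$ trials per coordinate and $s$ signals, the testing boundary in Ning (2023) is $\sqrt{\log(n/s)/(2N)}$. Let $\Theta[s,a,a']$ be the set of vectors with exactly $s$ signals, each with $|\theta_j-1/2|$ between $a$ and $a'$ times this boundary.

**Theorem 1.** *Assume (A) with $h=0$. Let $\Lambda\to\Lambda_0>1$, $s=n^{v+o(1)}$ and $1<a\le a'<\sqrt{\Lambda_0}$. Use rule (1) with $sA/n\to\gamma\in(1,\infty]$. The following hold for $\mathsf T^\ell$, uniformly over $\Theta[s,a,a']$.*

*(i) If $t>1/\gamma$, then $\mathrm{FDR}\to0$ and $\mathrm{FNR}\to0$. This includes the fixed design $m_j=N$, for which $A=\infty$.*

*(ii) If $t<1/\gamma$, then $\mathrm{FDR}\to1$ and $\mathrm{FNR}\to1$. For some $\delta>0$, this remains true at any levels $t_n\in[n^{-\delta},t]$.*

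*Both statements also hold if $w$ is given a uniform prior and the posterior null probabilities are thresholded.*

**Remark 1.** On the same data, lowering the nominal level can raise the FDR from 0 to 1. Nearly every signal stops with a Bayes factor close to $A$. In case (ii), the fitted weight puts the rejection threshold above $A$. The only rejections are then coordinates that had already passed $A$ at the first look, and most of these are null.

The data in Theorem 1 still contain enough information to find the signals.

**Proposition 1.** *Apply the Benjamini–Hochberg (BH) procedure at level $L^{-3/2}$ to the ordinary two-sided binomial $p$-values. Under (A), $\mathrm{FDR}^*\to0$. In the setting of Theorem 1, also $\mathrm{FNR}\to0$.*

A logarithmic reduction of the level therefore protects BH, whereas even the level $n^{-\delta}$ does not protect the $\ell$-value procedure.

## 3 Uniform FDR control for the $\ell$-value procedure

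Define
$$\psi(b)=\begin{cases}1/4,&0\le b\le1/2,\\ b(1-b)_+,&b\ge1/2,\end{cases}\qquad \Psi_b(\Lambda)=\int_1^\Lambda\psi\Big(\frac b{\sqrt u}\Big)\frac{du}u .$$
Let $b_0=1-\sqrt{v-h}$. The *critical width* is $x^*=L\log\Lambda^*$, where $\Lambda^*$ is the unique solution of
$$\Psi_{b_0}(\Lambda^*)=H/L.\tag{3}$$
Two cases are explicit:
$$x^*=2\log(mL)\quad\text{if }v\ge h+\tfrac14,\qquad\qquad x^*\sim\frac{\log(mL)}{2\sqrt v(1-\sqrt v)}\quad\text{if }h=0,\ v<\tfrac14.$$

**Theorem 2.** *Assume (A), and fix $t,\varepsilon\in(0,1)$.*

*(i) If $x\le(1-\varepsilon)x^*$, then $\mathrm{FDR}^*(\mathsf T^\ell)\to0$.*

*(ii) If $x\ge(1+\varepsilon)x^*$, then $\mathrm{FDR}^*(\mathsf T^\ell)\to1$. This limit is attained by a design in which each $m_j$ is a stopping time for the outcomes of coordinate $j$. When $h=0$, it is attained by rule (1).*

Part (i) allows the sample sizes to depend on other coordinates and even on future outcomes. When $h=0$, this freedom gives the same threshold as rule (1). Since $\mathrm{FDR}^*$ is nondecreasing in $N$, the limit in part (ii) also holds for unbounded $\Lambda$.

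**Remark 2.** For $m=\lceil L^3\rceil$ and $v\ge1/4$, the transition occurs at $N/m-1\sim8\log\log n/\log n$. For $m\asymp n^{2h}$ and $v\ge h+1/4$, the critical ratio tends to $e^{4h}$.

**Remark 3.** Equation (3) can be read as follows. A signal can contribute to $\hat w$ if its Bayes factor approaches the rejection threshold at some time in $[m,N]$. It is certain to be rejected only if it stays above the threshold throughout. For signals strong enough to affect $\hat w$, the ratio of these two probabilities is at most $\exp\{L\Psi_{b_0}(\Lambda)+o(H)\}$. Control is lost when this ratio exceeds $e^H$, the factor by which the procedure is conservative.

The restriction $h<v$ cannot be dropped.

**Proposition 2.** *If $v\in(0,1)$ and $m\gg n^{2v}\log n$, then $\mathrm{FDR}^*(\mathsf T^\ell)\to0$ for every sequence $N\ge m$.*

## 4 The adjusted $\ell$-value and $q$-value procedures

These procedures are also exposed to the classical effect of repeated significance testing (Armitage, McPherson and Rowe, 1969).

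**Theorem 3.** *Assume (A), and fix $t,\varepsilon\in(0,1)$.*

*(i) If $x\le(1-\varepsilon)x^*$ and $x\ll\sqrt L$, then $\mathrm{FDR}^*(\mathsf T^{\mathrm{adj}})\to0$. If $x\ge(1+\varepsilon)x^*$ or $x\gg\sqrt L$, then $\mathrm{FDR}^*(\mathsf T^{\mathrm{adj}})\to1$.*

*(ii) If $x\le x_0<\infty$, then*
$$\limsup\mathrm{FDR}^*(\mathsf T^q)\le\alpha\log(e/\alpha),\qquad\alpha=1\wedge\frac{C(1+x_0)t}{1-t},$$
*where $C$ depends only on $v$ and $h$. If $x\to\infty$, then $\mathrm{FDR}^*(\mathsf T^q)\to1$.*

*Each limit equal to one is attained by rule (1).*

At $x_0=0$, part (ii) recovers the order $t\log(1/t)$ of Ning's bound. When $\log m\ll\sqrt L$, the two $\ell$-value procedures fail at the same width, although their statistics differ by a factor of order $\sqrt m$.

## 5 Discussion

A procedure can be invariant to the stopping rule while its uniform FDR guarantee is very sensitive to it. For $m=n^{o(1)}$, the guarantee can be lost when all sample sizes agree up to a factor $1+o(1)$.

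Our lower bounds are asymptotic and concern the worst case. They require the number of signals to be matched to the cutoff, although Theorem 1(ii) allows any limit of $sA/n$ in $(1,1/t)$. For $h>0$, the proof of Theorem 2(ii) uses different stopping rules on two groups of coordinates. We have not determined the threshold when one common rule is required. We also leave open the behaviour at $x\sim x^*$ and the case $m=n^{2v+o(1)}$ outside Proposition 2.

---

# Supplement

## S1 Summary of contents and useful quantities

Section S2 gives basic estimates, and Section S3 proves the results of Section 2. Sections S4 and S5 prove the remaining upper and lower bounds. Section S6 contains two auxiliary lemmas. All estimates are uniform over the stated parameters and designs.

**One coordinate.** Dropping the index $j$, put
$$\mu=2\theta-1,\qquad \xi_i=2Z_i-1,\qquad S_k=\sum_{i\le k}\xi_i,\qquad Y_k=\frac{S_k^2}{2k}.$$
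Let $\overline Y$ and $\underline Y$ be the maximum and minimum of $Y_k$ over $m\le k\le N$. The observed value for coordinate $j$ is written $Y_{(j)}$.

Write $P_0$ for the null law and $P_\Pi$ for the law when $\theta$ is uniform on $[0,1]$. Under $P_\Pi$, $X_k$ is uniform on $\{0,\dots,k\}$. The likelihood ratio of $P_\Pi$ to $P_0$ is $M_k$, which is therefore a $P_0$-martingale. Directly from its definition,
$$M_{k+1}=M_k\Big(1+\frac{\xi_{k+1}S_k}{k+2}\Big)<2M_k.\tag{S1}$$

**The score.** The derivative of the log likelihood is the nonincreasing function
$$\mathcal S(w)=\sum_j\beta(M_j,w)=\frac{n\{F(w)-1\}}{1-w},$$
where
$$\beta(M,w)=\frac{M-1}{1+w(M-1)},\qquad F(w)=\frac1n\sum_j\frac{M_j}{1-w+wM_j}.$$
If $\hat w>1/n$ and $w\le\hat w\wedge\frac12$, then $\mathcal S(w)\ge0$, so
$$nw\le\sum_j(1\wedge2wM_j).\tag{S2}$$

**Normal tails.** Since $\bar\Phi(u)\asymp e^{-u_+^2/2}/(1+u_+)$, we have for $u\le u'$
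$$1\lesssim\frac{\bar\Phi(u)}{\bar\Phi(u')}\,e^{-\{(u')_+^2-u_+^2\}/2}\lesssim1+u'-u.\tag{S3}$$
We also use $|(\log\bar\Phi)'(u)|\le1+u_+$.

**The function $\Psi$.** For $b=c\sqrt\Lambda$,
$$(1-c)_+^2+\int_1^\Lambda\Big(\frac1{2\sqrt u}-c\Big)_+^2du-(1-b)_+^2=\Psi_b(\Lambda).\tag{S4}$$
Indeed, for fixed $c$, the left side vanishes at $\Lambda=1$ and has derivative $\psi(c\sqrt\Lambda)$ in $\log\Lambda$. Integrate and substitute $u\mapsto\Lambda/u$.

The function $\psi$ is nonincreasing and 1-Lipschitz, so $\Psi_b$ is convex in $\log\Lambda$. Hence $4H\le x^*\le H/\psi(b_0)$, and
$$\begin{aligned}x\le(1-\varepsilon)x^*&\implies L\Psi_{b_0}(\Lambda)\le(1-\varepsilon)H,\\ x\ge(1+\varepsilon)x^*&\implies L\Psi_{b_0}(\Lambda)\ge(1+\varepsilon)H.\end{aligned}\tag{S5}$$

Finally, let $\tau=t/(1-t)$. Let $\rho$ equal $e^{-H}$, $L^{-1/2}$ and $1$ for $\mathsf T^\ell$, $\mathsf T^{\mathrm{adj}}$ and $\mathsf T^q$, respectively.

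## S2 Bounding the Bayes factors and the thresholds

**Lemma S1.** *Assume (A) and fix $K>1$. Uniformly over $m\le k\le N$:*

*(a) On $\{Y_k\le KL\}$, $M_k\sim\sqrt{\pi/(2k)}\,e^{Y_k}$ and $M_{k\pm1}\sim M_k$.*

*(b) If $z$ and $\mu\sqrt k$ lie in $[0,K\sqrt L]$, then $P_\theta(S_k\ge z\sqrt k)\sim\bar\Phi(z-\mu\sqrt k)$.*

*(c) Each $W_k$ is nondecreasing in $Y_k$. On $\{L/K\le Y_k\le KL\}$, $W_k\asymp\rho\sqrt L\,e^{Y_k}\asymp\rho e^HM_k$.*

*(d) If $n^{1/K}\le B\le n^K$, then $P_0(M_k\ge B)\asymp e^{-H}/B$.*

*Proof.* For $p,p'=1/2+O(\sqrt{L/m})$, the Bernoulli Kullback–Leibler divergence satisfies
$$\mathrm{KL}(p',p)=2(p'-p)^2\{1+O(L/m)\}.$$
Part (a) follows from this, Stirling's formula, $L^2/m\to0$ and (S1).

For (b), set $G(i)=\Phi\big(\operatorname{sgn}(i/k-\theta)\sqrt{2k\,\mathrm{KL}(i/k,\theta)}\big)$. Zubkov and Serov (2013) prove that
$$G(i)\le P_\theta(X_k\le i)\le G(i+1),\qquad 1\le i\le k-2.$$
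In our range, both arguments of $\Phi$ equal $z-\mu\sqrt k+O(m^{-1/2}+L^{3/2}/m)$. The error is $o(L^{-1/2})$, so it changes the tail by a factor $1+o(1)$.

For (c), the null probability mass decreases away from $k/2$, and so does its average over an upper tail. This gives monotonicity. The estimates in (c) and (d) follow from (a) and (b). ∎

Adjacent possible values of $Y_k$ differ by $o(1)$ in this range. By monotonicity, we may therefore convert thresholds of polynomial size for $M_k$ or $W_k$ into thresholds for $Y_k$, with an error $O(1)$.

**Lemma S2.** *Let $\kappa=\sqrt{\log(nm)/m}$ and $0<B\le n$. For any $m\le N$ and any stopping time $\sigma\in[m,N]$,*
$$E_0[1\wedge M_\sigma/B]\lesssim\kappa/B,\qquad P_0\Big(\max_{m\le k\le N}M_k\ge B\Big)\lesssim\kappa/B.$$

*Proof.* The process $1\wedge M_k/B$ is a supermartingale. With $z^2=2\log(nm)$, the expectation is thus at most
$$\frac{P_\Pi(|S_m|\le z\sqrt m)}B+P_0(|S_m|>z\sqrt m)\le\frac{z\sqrt m+1}{B(m+1)}+\frac2{nm}.$$
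For the second claim, stop when $M_k$ first reaches $B$. ∎

## S3 Proof of results in Section 2

### S3.1 Proof of Theorem 1

For a signal, $S_N/\sqrt N$ has variance at most one, and its mean has absolute value at least $a\sqrt{2\log(n/s)}$. Since $a>1$ and $N=n^{o(1)}$, Lemma S1(a) gives $sM_N/n\to\infty$ in probability. Since $a'<\sqrt{\Lambda_0}$, Hoeffding's inequality gives a $\delta\in(0,v)$ with
$$P_\theta(M_m\ge A)\le P_\theta\{Y_m\ge\log(n/s)\}\le n^{-2\delta}.\tag{S6}$$
If $\gamma<\infty$, Lemma S1(a) shows that every coordinate with $M_{j,m}<A$ has $M_j\le(1+o(1))A$. In all cases, therefore, $sM_j/n\to\gamma$ in probability for each signal.

Fix $\omega>0$. The signals contribute to $F(\omega s/n)$ an average of terms bounded by $1/\omega$, and this average converges in mean to $1/(\omega+1/\gamma)$. By Lemma S2, the nulls contribute a term of mean $O(\kappa)=o(1)$. Monotonicity of the score gives
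$$n\hat w/s\to\omega_0:=1-1/\gamma\quad\text{in probability}.$$
The threshold (2) is thus $(1+o_P(1))\,n/(s\tau\omega_0)$. Note that $1/(\tau\omega_0)$ is below $\gamma$ when $t>1/\gamma$, and above $\gamma$ when $t<1/\gamma$.

In case (i), a proportion $1-o_P(1)$ of the signals is rejected. Lemma S2 bounds the number of false discoveries by $O_P(\kappa s)=o_P(s)$. This proves (i).

In case (ii), consider any $t_n\in[n^{-\delta},t]$. With probability tending to one, only coordinates with $M_{j,m}\ge A$ are rejected. By (S6), there are $O_P(sn^{-2\delta})$ true discoveries. For a large constant $K$, with probability tending to one, every null with $M_{j,m}\ge KAn^\delta$ is rejected. By Lemma S1(d), the number of these nulls is binomial with mean $sn^{-\delta-o(1)}\to\infty$. This proves (ii).

Finally, give $w$ a uniform prior and fix a small $\eta>0$. With probability tending to one, $\mathcal S(w)\ge c_\eta n$ for $w\le(\omega_0-\eta)s/n$, and $\mathcal S(w)\le-c_\eta n$ for $w\ge(\omega_0+\eta)s/n$, where $c_\eta>0$. The posterior mass of $\{|nw/s-\omega_0|>2\eta\}$ is then $O(e^{-c_\eta\eta s})=o(n^{-\delta})$.

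A posterior null probability is the posterior mean of the $\ell$-value. Up to the preceding error, it therefore lies between the $\ell$-values at the weights $(\omega_0\pm2\eta)s/n$. For small $\eta$, the arguments for (i) and (ii) apply unchanged. ∎

### S3.2 Proof of Proposition 1

Suppose BH makes $R\ge1$ rejections. Let $\hat y$ be the integer part of the minimum of $2L$ and the rejected values $Y_{(j)}$. Each rejected $p$-value is at most $L^{-3/2}R/n$, so Lemma S1(b) gives $n\bar\Phi(\sqrt{2\hat y})\lesssim L^{-3/2}R$. By Lemma S5(a) and $x=O(L)$, Lemma S6 applies with $\alpha=O(L^{-1/2})$. Hence $\mathrm{FDR}^*\to0$.

In Theorem 1, all but $o_P(s)$ signals have $M_j\ge n/s$. By Lemma S1(d), their $p$-values are $O(e^{-H}s/n)=o(L^{-3/2}s/n)$. With probability tending to one, BH rejects all of them. ∎

## S4 Proof of the upper bounds

### S4.1 A comparison lemma

The following lemma bounds the largest contribution a coordinate can make to (S2) by its probability of being rejected under every design. Define
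$$f_\theta(y)=E_\theta[1\wedge e^{\overline Y-y}],\qquad \mathcal Y=[(1-v)L/2,\ L+2\log L].$$

**Lemma S3.** *Assume (A) and $x\le(1-\varepsilon)x^*$. Fix $C_0\ge0$ and put $\Gamma=e^{(1-\varepsilon/2)H}$. Uniformly over $y\in\mathcal Y$ and $\theta\in[0,1]$,*
$$f_{1/2}(y)=o(\sqrt m\,e^{-y}),\qquad f_\theta(y)\le\Gamma P_\theta(\underline Y\ge y+C_0)+o(n^{1-v}\sqrt m\,e^{-y}).$$

*Proof.* By symmetry, take $\mu\ge0$. Put $\zeta=\sqrt{2y}$, $c=\mu\sqrt m/\zeta$ and $b=c\sqrt\Lambda$. For $c\le1$, Lemma S5(a) gives
$$f_\theta(y)\lesssim e^{-y}+(1+x)\int_0^ye^{z-y}\,\bar\Phi(\sqrt{2z}-b\zeta)\,dz.\tag{S7}$$
For $b=0$, this is $O((1+x)\sqrt L\,e^{-y})$. The first claim follows because $x=O(\log m)$ and $L\le\sqrt m$.

Choose $b_1\in(0,b_0)$ with $b_0-b_1\le\varepsilon\psi(b_0)/4$. Then $\delta:=(1-b_1)^2-(v-h)>0$.

*Case 1: $b\le b_1$.* The function $z-(\sqrt z-b\sqrt y)_+^2$ is nondecreasing in $z$. Thus (S7) yields
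$$e^yf_\theta(y)\lesssim L^2e^{y\{1-(1-b)^2\}}\le n^{1-v+h-\delta+o(1)}=o(n^{1-v}\sqrt m).$$

*Case 2: $b>b_1$ and $c\le1$.* On $[0,y]$, the derivative of $\frac12(\sqrt{2z}-b\zeta)_+^2$ is at most $1-b_1$. Also, $\zeta-\sqrt{2z}\le y-z$. By (S3),
$$e^{z-y}\bar\Phi(\sqrt{2z}-b\zeta)\lesssim(1+y-z)e^{-b_1(y-z)}\,\bar\Phi(\zeta(1-b)).$$
The case $z=0$ also bounds the term $e^{-y}$ in (S7). Hence
$$f_\theta(y)\lesssim(1+x)\bar\Phi(\zeta(1-b)).$$

Now apply Lemma S5(b) at $\zeta'=\sqrt{2(y+C_0)}$. Replacing $\zeta'$ by $\zeta$ changes the logarithm of that bound by $O(1)$. Since $\zeta(b-c)\lesssim x$, equations (S3) and (S4) give
$$\frac{f_\theta(y)}{P_\theta(\underline Y\ge y+C_0)}\lesssim(1+x)^2\exp\{y\Psi_b(\Lambda)+o(H)\}.$$
By (S5) and the choice of $b_1$,
$$L\Psi_b(\Lambda)\le L\Psi_{b_0}(\Lambda)+(b_0-b_1)x\le(1-3\varepsilon/4)H.$$
As $y\le(1+o(1))L$ and $x=O(H)$, the ratio is at most $\Gamma$ for large $n$.

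*Case 3: $c>1$.* The probability that $S_k\ge\zeta'\sqrt k$ throughout $[m,N]$ is nondecreasing in $\theta$. At $c=1$, it is at least $e^{-o(H)}$ by Lemma S5(b). Since $f_\theta\le1$, the claim follows. ∎

### S4.2 Proof of the upper bounds in Theorems 2 and 3

We show that, for all three procedures and $x\le(1-\varepsilon)x^*$,
$$\mathrm{FDR}^*\le\alpha\log(e/\alpha)+o(1),\qquad\alpha=1\wedge C(1+x)\rho\tau,\tag{S8}$$
where $C$ depends only on $v$ and $h$. The stated upper bounds follow because $x^*\to\infty$ and $(1+x^*)e^{-H}\to0$.

**Step 1: bounding $\hat w$.** Let $w_1=2n^{v-1}$ and $y_1=\log(\sqrt m/w_1)$, which lies in $\mathcal Y$. If $\hat w>w_1$, then (S2) and Lemma S1(a) give
$$2n^v\le n^v+C\sum_{j\text{ null}}(1\wedge e^{\overline Y_j-y_1}).$$
By Lemma S3, the sum has mean $o(n^v)$. Hence $\hat w\le w_1$ with probability $1-o(1)$, and we work on this event.

**Step 2: locating the threshold.** For a large even constant $C_0$, put
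$$\hat y=\lfloor-\log(\tau\rho\sqrt L\,\hat w)\rfloor-C_0/2.$$
For large $n$, $(1-v)L/2\le\hat y\le2L$. Lemma S1(c) gives
$$Y_{(j)}\ge\hat y+C_0\implies j\text{ is rejected}\implies Y_{(j)}\ge\hat y.\tag{S9}$$
By Lemma S5(a), the probability that some null has $\overline Y_j\ge L+2\log L$ is $O((1+x)/L^2)=o(1)$. Outside this event, the existence of a false discovery implies $\hat y\in\mathcal Y$.

**Step 3: bounds that do not involve the design.** Put
$$U(y)=\sum_j(1\wedge e^{\overline Y_j-y}),\qquad D(y)=\#\{j:\underline Y_j\ge y+C_0\}.$$
Both are sums of independent $[0,1]$-valued variables. Thus $Ee^{U}\le e^{(e-1)EU}$ and $Ee^{-D}\le e^{-(1-1/e)ED}$. It follows that
$$U(y)\le2EU(y)+H,\qquad ED(y)\le2D(y)+2H$$
for all integers $y\in\mathcal Y$, except with probability $O(Le^{-H})=o(1)$. Summing Lemma S3 over the coordinates, we obtain for all these $y$
$$U(y)\le4\Gamma\{D(y)+H\}+H+o(n\sqrt m\,e^{-y}).\tag{S10}$$

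**Step 4: comparing $\hat w$ with the number of rejections.** Work on the preceding events and suppose that there is a false discovery. Let $R\ge1$ be the number of rejections. In (S2) with $w=\hat w$, bound each rejected term by one. Bound the other terms using (S9) and Lemma S1(a). This gives
$$n\hat w\le R+C\frac{\hat we^{\hat y}}{\sqrt m}U(\hat y).$$
The inequality also holds when $\hat w=1/n$, since $R\ge1$.

By (S9), $D(\hat y)\le R$. The last term of (S10) contributes $o(n\hat w)$, which we absorb on the left. Therefore
$$n\hat w\lesssim R\Big(1+\Gamma H\frac{\hat we^{\hat y}}{\sqrt m}\Big).$$
Multiplying by $e^{-\hat y}/(\hat w\sqrt L)\asymp\rho\tau$ gives
$$ne^{-\hat y}/\sqrt L\lesssim R\,(\rho\tau+He^{-\varepsilon H/2}).$$
Let $p_0(y)=P_0(\overline Y\ge y)$. Lemma S5(a) and $x=O(H)$ now yield
$$np_0(\hat y)\le\{C(1+x)\rho\tau+o(1)\}R.$$
Lemma S6 proves (S8). ∎

### S4.3 Proof of Proposition 2

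Here $n^v\kappa\to0$. Let $w_1=2n^{v-1}$ and $\overline M=\max_{m\le k\le N}M_k$. Integrating the tail bound of Lemma S2 gives
$$E_0[1\wedge2w_1\overline M]\lesssim w_1(1/n+\kappa L)=o(w_1).$$
By (S2) and Markov's inequality, $\hat w\le w_1$ with probability $1-o(1)$. A false discovery then requires $\overline M_j\ge1/(2\tau w_1)$ for some null $j$. By Lemma S2, this has probability $O(n^v\kappa)=o(1)$. ∎

## S5 Proof of the lower bounds

### S5.1 Placing $\hat w$ by choosing the number of signals

**Lemma S4.** *Assume (A). Let $A\ge n^\delta$ for some $\delta>0$, and let $n/A\gg\rho e^{2H}$. Suppose each $m_j$ is a stopping time for its own coordinate. Suppose coordinates $j>n/2$ stop at $m$ whenever $M_{j,m}\ge A$, and the others use a common rule $\sigma$. For some $\vartheta\ne1/2$, let*
$$p=P_\vartheta(M_\sigma\ge A),\qquad p'=P_\vartheta(M_\sigma>2A).$$
*If $n/(pA)\ll n^v$ and $p'\ll e^{-H}p$, then the FDR tends to one along a sequence in $l_0[n^v]$.*

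*Proof.* Put $w_0=\eta/(\rho e^HA)$. By Lemma S1(c), we can choose constants $\eta\le1\le K$ with the following property. Whenever $\hat w\in[w_0/2,2w_0]$, no coordinate with $M_j\le2A$ is rejected, and every coordinate with $M_j\ge KA$ is rejected.

Set the first $s$ coordinates equal to $\vartheta$ and the rest equal to $1/2$. Let $e(s)=E\mathcal S(w_0)$. The function $\beta(\cdot,w_0)$ is concave and increasing, with values in $[-2,1/w_0]$, and $\beta(A,w_0)\ge A/4$. Optional stopping and Jensen's inequality give $e(0)\le0$. Moreover, $e(s)\ge spA/4-2n$ for $s\le n/2$. The least $s$ with $e(s)\ge0$ therefore satisfies
$$s\le\frac{8n}{pA}+1\le n^v,\qquad 0\le e(s)\le\frac2{w_0}.$$
Fix this $s$, and put $J=\sum_jE\beta(M_j,w_0)^2$. Considering only $j>n/2$ and using Lemma S1(d),
$$w_0^2J\gtrsim nP_0(M_m\ge1/w_0)\asymp nw_0e^{-H}\to\infty.$$

For $w\in[w_0/2,2w_0]$, we have
$$\beta(M,w)-\beta(M,w_0)=(w_0-w)\beta(M,w)\beta(M,w_0),$$
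and $\beta(M,w)/\beta(M,w_0)\in[1/2,2]$ for $M\ne1$. Hence
$$E\mathcal S(w_0/2)\ge\frac{w_0J}4,\qquad E\mathcal S(2w_0)\le\frac2{w_0}-\frac{w_0J}2.$$
Both scores have variance at most $4J$. By Chebyshev's inequality, $\hat w\in[w_0/2,2w_0]$ with probability tending to one.

On this event, every $j>n/2$ with $M_{j,m}\ge KA$ is a false discovery. The number of such $j$ is binomial with mean of order $ne^{-H}/A\to\infty$. Every true discovery is a signal with $M_j>2A$. The number of such signals has mean
$$sp'\le\frac{8np'}{pA}+1=o(ne^{-H}/A).$$
The false discovery proportion thus tends to one in probability. ∎

### S5.2 Proof of Theorem 2(ii)

For a small fixed $\delta>0$, put
$$y=(1-\delta)L,\qquad\zeta=\sqrt{2y},\qquad A=e^y/\sqrt m,\qquad b=1-\sqrt{v-h-2\delta}.$$
If $h=0$, replace $b$ by $b\vee\frac12$. Define $\vartheta$ by $(2\vartheta-1)\sqrt N=b\zeta$, and put $c=b/\sqrt\Lambda$. The conditions on $A$ in Lemma S4 hold for $\mathsf T^\ell$. When $h=0$, they hold for all three procedures.

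For both rules used below, $M_N\ge A$ implies $M_\sigma\ge A$. Lemma S1 gives $p\gtrsim\bar\Phi(\zeta(1-b))$, so
$$\frac n{pA}\le n^{\delta+h+(1-b)^2+o(1)}\le n^{v-\delta+o(1)}.$$
It remains to prove that $p'\ll e^{-H}p$. By Lemma S1(a), $M_k>2A$ implies $Y_k\ge y$ for large $n$.

**The case $h=0$.** Use rule (1) on all coordinates. By (S1), $M_\sigma>2A$ requires $M_m>2A$. Hence $p'\lesssim\bar\Phi(\zeta(1-c))$, and (S3) gives
$$\log(p/p')\ge2y\,b(1-b)(1-\Lambda^{-1/2})-O(1).$$
Here $\Lambda^*\to1$ and $x^*\sim H/\psi(b_0)$. Since $\Lambda\ge(\Lambda^*)^{1+\varepsilon}$ and $b(1-b)=\psi(b)$,
$$\log(p/p')\ge\Big\{(1-\delta)(1+\varepsilon)\frac{\psi(b)}{\psi(b_0)}-o(1)\Big\}H.$$
As $\delta\to0$, $\psi(b)\to\psi(b_0)$. For small $\delta$, the right side therefore exceeds $(1+\varepsilon/2)H$.

**The case $h>0$.** Take $m_j=m$ for $j>n/2$. For the other coordinates, use
$$\sigma=\min\{k\ge m:A\le M_k\le2A\}\wedge N.$$
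By Lemma S1(a), the process cannot jump over $[A,2A]$ in either direction. Thus $M_\sigma>2A$ implies $|S_k|\ge\zeta\sqrt k$ throughout $[m,N]$, with constant sign. The positive sign is at least as likely as the negative one.

Lemma S5(c), together with (S4) and (S5), now gives
$$\log(p/p')\ge y\Psi_b(\Lambda)-o(L)\ge(1-\delta)\{(1+\varepsilon)H-(b-b_0)x\}-o(L).$$
We have $H\sim hL$ and $x=O(L)$, and $b\downarrow b_0$ as $\delta\downarrow0$. For small $\delta$, the right side again exceeds $(1+\varepsilon/2)H$. Lemma S4 completes the proof. ∎

### S5.3 Proof of the lower bounds in Theorem 3

If $h=0$ and $x\ge(1+\varepsilon)x^*$, Section S5.2 applies to $\mathsf T^{\mathrm{adj}}$. If $h>0$, that condition implies $x\gg\sqrt L$. It therefore suffices to treat $\rho x\to\infty$ for $\mathsf T^{\mathrm{adj}}$ and $\mathsf T^q$. We use the classical mixture change of measure (see Siegmund, 1985).

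Take all $\theta_j=1/2$, and use rule (1), denoted by $\sigma$, with $A=Kn/(\rho e^H)$. For large $K$, Lemma S1(c) shows that $M_j\ge A$ implies rejection for every $\hat w\ge1/n$. By (S1) and the likelihood ratio identity,
$$P_0(M_\sigma\ge A)\ge E_\Pi\big[M_\sigma^{-1};\,M_m<A\le M_\sigma\big]\ge\frac{P_\Pi(M_m<A)-P_\Pi(M_N<A)}{2A}.$$
Let $y=\log(A\sqrt m)\sim L$. Since $X_k$ is uniform under $P_\Pi$, Lemma S1(a) gives
$$P_\Pi(M_k<A)=\sqrt{2y/k}\,\{1+O(1/L)\}.$$
As $x\to\infty$, the difference of the two probabilities is of order $\sqrt{L/m}\cdot x/L=xe^{-H}$. Hence $nP_0(M_\sigma\ge A)\gtrsim\rho x\to\infty$. By independence, there is a rejection with probability tending to one. ∎

## S6 Auxiliary lemmas

**Lemma S5.** *Assume (A), and let $\zeta$ and $\mu\sqrt m$ lie in $[0,K\sqrt L]$ for a fixed $K$. Define*
$$\mathcal E=\{S_k\ge\zeta\sqrt k\text{ for all }m\le k\le N\},\qquad I=\frac12\int_1^\Lambda\Big(\frac\zeta{2\sqrt u}-\mu\sqrt m\Big)_+^2du.$$

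*(a) $P_\theta(\overline Y\ge\zeta^2/2)\lesssim(1+x)\bar\Phi(\zeta-\mu\sqrt N)$.*

*(b) If $x=O(H)$, then $P_\theta(\mathcal E)\ge\bar\Phi(\zeta-\mu\sqrt m)\,e^{-I-o(H)}$.*

*(c) $P_\theta(\mathcal E)\le\exp\{-\frac12(\zeta-\mu\sqrt m)_+^2-I+o(1)\}$.*

*Proof.* (a) Cover $[m,N]$ by $O(1+x)$ blocks $[k,k']$ with $k'-k\le m/L$. Every sum of increments is nonnegative with probability at least $1/2$. The strong Markov property and Lemma S1(b) give
$$P_\theta\Big(\max_{k\le i\le k'}S_i\ge\zeta\sqrt k\Big)\le2P_\theta(S_{k'}\ge\zeta\sqrt k)\lesssim\bar\Phi(\zeta-\mu\sqrt N-\zeta/L).$$
Removing $\zeta/L$ costs a constant factor. By monotone coupling, crossing the negative boundary is no more likely than crossing the positive one. Sum over the blocks.

(b) We may assume that $N>m$. Put $\Delta=H^{1/4}\sqrt{N-m}$, so that $\Delta/\sqrt m\lesssim H^{3/4}/\sqrt L$. By Lemma S1(b),
$$P_\theta(S_m\ge\zeta\sqrt m+\Delta)\ge\bar\Phi(\zeta-\mu\sqrt m)\,e^{-O(H^{3/4})}.$$
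This event is independent of
$$\mathcal E'=\{S_k-S_m\ge\zeta(\sqrt k-\sqrt m)-\Delta\text{ for all }m\le k\le N\},$$
and together they imply $\mathcal E$.

For $k>m$, let $d_k=\zeta(\sqrt k-\sqrt{k-1})$. Let $Q$ make $\xi_{m+1},\dots,\xi_N$ independent signs with means $\mu\vee d_k$. Kolmogorov's inequality gives $Q(\mathcal E')\ge1-H^{-1/2}$. All the means tend to zero, so
$$\mathrm{KL}(Q,P_\theta)=\frac{1+o(1)}2\sum_{k=m+1}^N(d_k-\mu)_+^2\le(1+o(1))I,$$
where the last step is Jensen's inequality. Data processing gives
$$-\log P_\theta(\mathcal E')\le\frac{\mathrm{KL}(Q,P_\theta)+\log2}{Q(\mathcal E')}.$$
Since $I\le\zeta^2(\log\Lambda)/8=O(H)$, this is at most $I+o(H)$.

(c) Extend the definition by $d_k=\zeta/\sqrt m$ for $k\le m$. Put $\lambda_k=(d_k-\mu)_+$ for $k\le N$, and $\lambda_{N+1}=0$. These weights are nonincreasing, and they are constant up to $m$. On $\mathcal E$, summation by parts gives
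$$\sum_{k\le N}\lambda_k(\xi_k-d_k)=\sum_{k=m}^N(\lambda_k-\lambda_{k+1})(S_k-\zeta\sqrt k)\ge0.$$
Thus $\sum\lambda_k(\xi_k-\mu)\ge\sum\lambda_k^2$ on $\mathcal E$. Hoeffding's inequality bounds the probability of this by $\exp(-\frac12\sum\lambda_k^2)$. Since $d_k\ge\zeta/(2\sqrt k)$ for $k>m$, comparison with an integral gives
$$\tfrac12\sum\lambda_k^2\ge\tfrac12(\zeta-\mu\sqrt m)_+^2+I-O(L/m).\qquad∎$$

The last lemma is a version of the self-consistency bound of Su (2018). The idea of applying such a bound to extrema over entire paths is due to Jamieson and Jain (2018).

**Lemma S6.** *Let $p_0(y)=P_0(\overline Y\ge y)$ and $\alpha\in(0,1]$, and let $R$ be the number of rejections. Suppose that on an event $\Omega$, whenever there is a false discovery, some integer $\hat y\in[0,2L]$ satisfies $np_0(\hat y)\le\alpha R$ and $Y_{(j)}\ge\hat y$ for all rejected $j$. Then*
$$\mathrm{FDR}\le\alpha\log(e/\alpha)+P(\Omega^c).$$

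*Proof.* Let $V(y)$ count the nulls with $\overline Y_j\ge y$. As the integer $y$ increases, $V(y)/(np_0(y))$ is a nonnegative martingale with mean at most one. Its maximum $\Xi$ therefore satisfies $P(\Xi\ge z)\le1/z$. On $\Omega$, the false discovery proportion is at most $1\wedge\alpha\Xi$. Integrating the tail bound completes the proof. ∎
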